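# Counterfactual Harm That No Subgroup Shows: Bounds, Constructions and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial with imperfect compliance can prove that a product harms some users even though it helps on average. In this paper we ask whether harm proved in this way must show up in an observable subgroup. In the response-function model of [Balke and Pearl, 1994], we compare the sharp lower bound on the fraction harmed with the harm that is certain to appear when people are grouped by the treatment they choose. With two arms, or with five or more, the guaranteed share is exactly all, half or none. It is all when treatment and outcome are binary. For binary outcomes it falls to half with a third treatment and to none with a fourth. It is also none with three arms and three outcome grades. We give two applications: (1) trials that identify any prescribed joint distribution of treated and untreated outcomes while every subgroup resembles the whole population, and (2) a liability case in which causation is certain although every subgroup benefits.

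## 1 INTRODUCTION

A finding of harm has the form

> Some of those who took the product would have fared better without it.

Nobody is observed both with and without the product, so such a finding rests on bounds. [Balke and Pearl, 1994] showed how to compute them by optimizing over distributions of response functions, and gave a fictitious case in which they decide a lawsuit. An antacid, PeptAid, is proved to prevent ulcers on average, and also to have caused the plaintiff's ulcer with probability at least about 93%. The story ends with the manufacturer setting out to find observable traits of the people at risk.

Must that search succeed? The model supplies one trait that can be observed before treatment, namely the choice a person makes under a given encouragement. [Sarvet and Stensrud, 2024] proved that this trait always reveals provable harm when a binary experiment is combined with one observational study. They concluded that counterfactual reasoning is not needed to detect harm.

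Consider, however, an outcome graded 0 (well), 1 (discomfort) or 2 (ulcer), and three equally common kinds of people. The product moves the first kind from grade 2 to 0, the second from 2 to 1, and the third from 1 to 2. In one arm of a trial everyone takes it. In another only the second kind declines. In the last, the second and third kinds decline.

The analyst sees only frequencies. The first arm shows that grades 0, 1 and 2 are equally common under the product. By subtraction, the decliners of the second arm are the people who would have had grade 1, and they are seen to have ulcers. The decliners of the last arm are those who would have had grade 1 or 2. Half have ulcers, which are already accounted for, and half have discomfort. So every ulcer suffered with the product was caused by it. Yet the third kind always makes the same choice as another kind, whose gain offsets its loss. No group defined by a choice is worse off.

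Thus proving harm and finding it are different tasks, and this paper measures the gap between them. Section 2 defines the two quantities. Section 3 derives sharp constants relating them. Section 4 discusses earlier work and shows how much a trial can prove while its subgroups show nothing. Section 5 returns to liability.

## 2 NOTATION

A trial has $m$ randomized arms $z\in\{1,\dots,m\}$, $k$ treatments $d\in\{0,\dots,k-1\}$ and $K$ outcome grades $y\in\{0,\dots,K-1\}$, with $m,k,K\ge2$. Treatment 0 is abstention, treatment 1 is the product, and any others are rival products. Higher grades are worse.

A person has two response functions: the choices $D(1),\dots,D(m)$ and the outcomes $Y_0,\dots,Y_{k-1}$. A *population* $q$ is an arbitrary joint distribution of these. In arm $z$ a person produces the *record* $(D(z),Y_{D(z)})$, so the data $P$ are

$$P_z(d,y)=q(D(z)=d,\ Y_d=y).$$

We treat $P$ as known, and call a population *compatible* if it produces $P$. Recorded baseline covariates can be handled by working within their strata.

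A person is *harmed* if $Y_1>Y_0$ and *helped* if $Y_1<Y_0$. The *provable harm* is the sharp lower bound

$$L(P)=\min_{q\text{ compatible}} q(Y_1>Y_0). \tag{1}$$

An experiment within a group $S$ reveals the separate distributions of $Y_0$ and $Y_1$ there. The harm it exposes is

$$e_q(S)=\max_{0\le t<K}\,\big[q(S,\,Y_1\ge t)-q(S,\,Y_0\ge t)\big].$$

This is nonnegative, and it vanishes exactly when the product makes no upper range of grades more frequent in $S$. Each person makes one choice, so the observable subgroups are the sets $\{D(z)=d\}$. Put

$$V(q)=\max_z\sum_d e_q\big(D(z)=d\big),\qquad F(P)=\min_{q\text{ compatible}}V(q). \tag{2}$$

We call $F$ the *findable harm*. It is what a follow-up study of subgroups is certain to expose, even one that learns every subgroup effect exactly. Since $e_q(S)\le q(S,\,Y_1>Y_0)$, we have $F\le L$.

For binary outcomes $F$ has a direct meaning for policy. Suppose we present one arm, note each person's choice, and then give the product to all but selected subgroups. Compared with giving it to everyone, the best such rule lowers the rate of bad outcomes by $V(q)$. By the minimax theorem, $F$ is the reduction guaranteed by the best randomized rule designed from $P$ alone.

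## 3 BOUNDS ON FINDABLE HARM

Let $\rho(m,k,K)$ be the largest constant such that $F(P)\ge\rho\,L(P)$ for the data of every population. In this section we prove that $\rho$ takes the values in Table 1.

| | $K=2,\ k=2$ | $K=2,\ k=3$ | $K=2,\ k\ge4$ | $K\ge3$, any $k$ |
|---|---|---|---|---|
| $m=2$ | 1 | 1 | 1 | 1/2 |
| $m=3,4$ | 1 | 1/2 | at most 1/2 | 0 |
| $m\ge5$ | 1 | 1/2 | 0 | 0 |

Table 1: *The share of provable harm that is certain to be findable. All entries but one are exact.*

Sections 3.1 and 3.2 give the lower bounds on $\rho$. Section 3.3 gives populations that attain them.

### 3.1 TWO ARMS

Let $m=2$ and fix a compatible $q$. We will bound $L$ by the harm exposed in at most two subgroups.

A pair of records, one from each arm, is *consistent* unless it gives two different grades for the same treatment. It is *harmful* if it consists, in either order, of $(0,y)$ and $(1,y')$ with $y'>y$. Other consistent pairs are *harmless*. Any coupling of $P_1$ and $P_2$ on consistent pairs extends to a compatible population in which only the harmful pairs are harmed: set an unseen $Y_0$ to $K-1$ and an unseen $Y_1$ to 0.

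Hence $L$ is the value of a transportation problem with cost 1 on harmful pairs and 0 on harmless ones. By total unimodularity its dual has an integer optimum. So there are integer functions $u_1,u_2$ on records such that $\gamma=u_1+u_2$ is at most 1 on harmful pairs, is at most 0 on harmless pairs, and satisfies $E_q[\gamma]=L$.

For $\{i,j\}=\{1,2\}$ put

$$\alpha_i=\max_y u_i(0,y),\qquad \beta_j=\max_y u_j(1,y).$$

Then $\alpha_i+\beta_j\le1$, and we call $i$ *active* if equality holds. For active $i$, let $t_i$ be the least $y$ with $u_j(1,y)=\beta_j$. Then

$$u_i(0,y)\le\alpha_i-1\ \ (y\ge t_i),\qquad u_j(1,y)\le-\alpha_i\ \ (y<t_i). \tag{3}$$

The first inequality holds because $(0,y)$ and $(1,t_i)$ form a harmless pair. The second holds by the choice of $t_i$. It follows that a person with $\gamma=1$ has, for some active $i$,

$$D(i)=0,\quad D(j)=1,\quad Y_0<t_i\le Y_1. \tag{4}$$

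For each active $i$, at least one of the following holds:

- $(\mathrm N_i)$: $u_j(0,y)\le-\alpha_i$ for all $y\ge t_i$.
- $(\mathrm A_i)$: $u_i(1,y)\le\alpha_i-1$ for all $y<t_i$.

Indeed, if both failed, the two offending records would form a harmless pair with $\gamma\ge1$. Select a condition that holds. Put $S_i=\{D(i)=0\}$ if it is $(\mathrm N_i)$, and $S_i=\{D(j)=1\}$ if it is $(\mathrm A_i)$. In both cases $S_i$ contains everyone satisfying (4).

Say that a person *pays for* $i$ if they belong to $S_i$ and have $Y_1<t_i\le Y_0$. Such a person's records satisfy

$$u_i\le\alpha_i-1,\qquad u_j\le-\alpha_i. \tag{5}$$

For records of treatments 0 and 1 this follows from (3) and the selected condition. A record of a rival treatment forms a harmless pair with any record of treatment 0 or 1. Pairing it with the record that attains $\beta_j$ or $\alpha_i$ gives (5) again.

So a payer has $\gamma\le-1$. A person who pays for both arms has

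$$\gamma\le\min(\alpha_1+\alpha_2-2,\ -\alpha_1-\alpha_2),$$

which is at most $-2$ unless $\alpha_1+\alpha_2=1$. In that remaining case, number the arms so that $t_1\ge t_2$. Then (3) for $i=2$ implies $(\mathrm N_1)$, and (3) for $i=1$ implies $(\mathrm A_2)$. Selecting these gives the disjoint sets $S_1=\{D(1)=0\}$ and $S_2=\{D(1)=1\}$, so nobody pays twice.

We conclude that every person satisfies

$$\gamma\le\sum_{i\text{ active}}\mathbf 1_{S_i}\big(\mathbf 1\{Y_1\ge t_i\}-\mathbf 1\{Y_0\ge t_i\}\big).$$

The negative terms on the right are exactly the payments, and a person with $\gamma=1$ has a positive term and makes no payment. Taking expectations gives $L\le\sum_{i\text{ active}}e_q(S_i)\le2V(q)$.

If $K=2$, an active $i$ has $u_i(0,0)+u_j(1,1)=1$. Were both arms active, the values of $\gamma$ on the harmless pairs $((0,0),(0,0))$ and $((1,1),(1,1))$ would sum to 2. So at most one arm is active, and $L\le V(q)$. Minimizing over $q$, we obtain for any number of treatments

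$$m=2:\qquad F\ge L/2,\quad\text{and}\quad F=L\ \text{ if }K=2. \tag{6}$$

### 3.2 BINARY OUTCOMES

Now let $K=2$ and $k=3$, with any number of arms. Given a compatible $q$ with $V(q)=v$, we will construct another in which at most $2v$ are harmed.

We use Theorem 1 of [Song et al., 2024]. It states that a distribution $\pi$ of $(Y_0,\dots,Y_{k-1})$ is the marginal of a compatible population if and only if

$$\pi(B_0\times\dots\times B_{k-1})\le\sum_d\sum_{y\in B_d}P_z(d,y) \tag{7}$$

for every arm $z$ and all nonempty sets of grades $B_d$. For the marginal $\pi$ of $q$, the slack in (7) is the mass of people who lie outside the box $\prod_d B_d$ but whose record $(d,y)$ in arm $z$ has $y\in B_d$.

Let $h$ and $g$ be the masses of the harmed and the helped under $q$. A subscript $w$ restricts to $Y_2=w$, and $\bar w=1-w$. For a fixed arm $z$, a superscript lists the allowed values of $D(z)$. The definition of $V$ gives

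$$g^\Delta\ge h^\Delta-v\quad\text{for every set }\Delta\text{ of treatments}. \tag{8}$$

Put $a_w=(h_w-v)_+$ and $\varepsilon_w=(h_w-g_w-v)_+$. By (8), $a_0+a_1\le(h-v)_+\le g$. We can therefore choose $b_0,b_1$ with

$$\min(a_w,g_w)\le b_w\le g_w,\qquad b_0+b_1=a_0+a_1.$$

These satisfy $a_w-b_w\le\varepsilon_w$, and hence also $b_w-a_w\le\varepsilon_{\bar w}$.

Form $\pi'$ from $\pi$ as follows. Among people with $Y_2=w$, reset $Y_1$ to equal $Y_0$ on a mass $a_w$ of the harmed and a mass $b_w$ of the helped. Table 2 lists all the boxes whose probability can increase, with $*$ standing for $\{0,1\}$. Each entry of its last column counts people who contribute to the slack and then applies (8).

| Box | Increase is at most | Slack is at least |
|---|---|---|
| $(0,0,*)$ | $(h-v)_+$ | $h^{02}+g^{1}\ge h-v$ |
| $(1,1,*)$ | $(h-v)_+$ | $h^{12}+g^{0}\ge h-v$ |
| $(0,0,w)$ | $a_w$ | $h_w^{02}+g^{1}\ge h_w-v$ |
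| $(*,0,w)$ | $\varepsilon_w$ | $h_w^{02}+g_{\bar w}^{1}\ge h_w-g_w-v$ |
| $(*,1,w)$ | $\varepsilon_{\bar w}$ | $h_{\bar w}^{01}+g_w^{2}\ge h_{\bar w}-g_{\bar w}-v$ |
| $(1,1,w)$ | $a_w+\varepsilon_{\bar w}$ | $h_w^{12}+g^{0}\ge h_w-v$, and also $h^{1}+g^{0}+g_w^{2}\ge h-g_{\bar w}-v$ |

Table 2: *Checking (7) for $\pi'$.*

Slack is nonnegative, so it covers the increase in each of the first five rows. For the last row, note that $a_w+\varepsilon_{\bar w}\le\max(0,\ h_w-v,\ h-g_{\bar w}-v)$. Thus $\pi'$ satisfies (7), and its harmed mass is

$$\min(h_0,v)+\min(h_1,v)\le2v.$$

If $k=2$, add a third treatment that nobody chooses, with $Y_2=0$ for everyone. Then $h_1=0$, and the harmed mass is at most $v$. For any number of arms, therefore,

$$K=2:\qquad F=L\ \text{ if }k=2,\qquad F\ge L/2\ \text{ if }k=3. \tag{9}$$

### 3.3 EXTREMAL POPULATIONS

In each population below the listed kinds of people are equally common. The examples carry over to larger $m$, $k$ and $K$ by repeating an arm and leaving the extra treatments and grades unused.

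**Two arms and three grades.** Take three kinds with $(Y_0,Y_1)=(0,2),\ (0,1),\ (2,0)$. Their choices $(D(1),D(2))$ are $(0,1),\ (1,0),\ (1,1)$ respectively.

Among the records that occur, $(1,2)$ in arm 2 is consistent only with $(0,0)$ in arm 1. Likewise $(1,1)$ in arm 1 is consistent only with $(0,0)$ in arm 2. These are different harmful pairs, so $L=2/3$. In each arm one harmed kind stands alone and the other is offset by the third kind. Hence $F\le1/3$.

**Three arms and three treatments.** Take four kinds with $(Y_0,Y_1,Y_2)=(0,1,w)$ or $(1,0,w)$, for $w=0,1$. In one arm everyone abstains. For each $w$ there is an arm in which $(0,1,w)$ takes the product, $(1,0,w)$ abstains, and the other two kinds take the rival.

That arm has only the records $(1,1)$, $(0,1)$ and $(2,\bar w)$. So in any compatible population, $Y_0=0$ and $Y_2=w$ force $Y_1=1$. Everyone with $Y_0=0$ is therefore harmed, and $L=1/2$. No arm exposes more than one harmed kind, so $F\le1/4$.

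**Two treatments and $K\ge3$ grades.** Take kinds $i=0,\dots,K-1$ with $Y_1=i$. Let $Y_0=K-1$ for $i=0,1$, and $Y_0=i-1$ for $i\ge2$. There are $K$ arms. In the first everyone takes the product, and in the second only kind 1 abstains. For each $i\ge2$ there is an arm in which only kinds 1 and $i$ abstain.

In any compatible population the first arm makes $Y_1$ uniform. In each other arm, the takers exhaust every grade that they display, so the abstainers are exactly the people whose $Y_1$ is a missing grade. The second arm then shows that $Y_1=1$ implies $Y_0=K-1$. The arm for $i$ shows that $Y_1=i$ implies $Y_0=i-1$.

On the other hand, threshold $t$ is crossed upward only by kind $t$, and only for $t\ge2$. Kinds 0 and 1 both cross these thresholds downward, and every subgroup contains one of them. Hence

$$L=1-2/K,\qquad F=0. \tag{10}$$

The case $K=3$, with three arms, is the example of Section 1.

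**Five arms and four treatments.** Take three kinds with the following records.

| $(Y_0,Y_1,Y_2,Y_3)$ | Arm 1 | Arm 2 | Arm 3 | Arm 4 | Arm 5 |
|---|---|---|---|---|---|
| $(0,1,0,0)$ | $(0,0)$ | $(1,1)$ | $(2,0)$ | $(3,0)$ | $(3,0)$ |
| $(1,0,1,0)$ | $(2,1)$ | $(1,0)$ | $(1,0)$ | $(3,0)$ | $(3,0)$ |
| $(1,0,0,1)$ | $(0,1)$ | $(3,1)$ | $(2,0)$ | $(0,1)$ | $(2,0)$ |

The harmed kind always shares its choice with a helped kind, so $F=0$. In a compatible population, let $T=\{Y_2=1\}$ and $U=\{Y_3=1\}$.

By arms 1 and 3, $T$ has mass $1/3$, consists of those who take treatment 2 in arm 1, and has $Y_1=0$. By arms 2 and 4, $U$ has mass $1/3$, consists of those who take treatment 3 in arm 2, and has $Y_0=1$. By arm 5 the two sets are disjoint. Neither set can produce $(0,0)$ in arm 1 or $(1,1)$ in arm 2. The remaining third must produce both, so $L=1/3$.

Together with (6) and (9), these four examples establish Table 1.

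## 4 APPLICATION TO TRIALS WITH MANY ARMS

Several earlier results tie provable harm to subgroups. [Tian and Pearl, 2000] gave sharp bounds from one experiment and one observational study, and [Mueller and Pearl, 2023] argued that such bounds should guide individual treatment. [Kallus, 2022] showed that with baseline covariates and a binary outcome, the sharp lower bound on harm is the total adverse effect over the strata. [Lu et al., 2018] gave bounds for graded outcomes, from which we take the form of $e_q$. [Stensrud et al., 2024] used a person's intended treatment as a covariate in decision rules. Building on this, Proposition 1 of [Sarvet and Stensrud, 2024] states that the Tian–Pearl lower bound is positive exactly when one of the two intention groups has an adverse average effect.

Their design has $k=K=2$ and three arms, two of which force the treatment. It lies in the first column of Table 1, whose value 1 can also be deduced from the inequalities of [Richardson and Robins, 2014]. [Bonet, 2001] found that a third arm brings new constraints on the data, and [Song et al., 2024] characterized the compatible outcome distributions in general. Neither compares the resulting bounds with subgroup effects. To our knowledge, the other columns of Table 1 are new. They show that the agreement found by Sarvet and Stensrud survives with two arms, or with a binary outcome and one rival product, and fails in general.

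One might hope to restore it by watching each person choose under several encouragements. In this section we show that no fixed number of observations suffices:

> Let $\pi$ be any distribution on pairs of grades, and let $s\ge1$ and $\delta>0$. There is a trial, with finitely many arms and treatments, and a population $q$ such that:
>
> (a) $(Y_0,Y_1)$ has distribution $\pi$ in every compatible population;
>
> (b) $|q(Y_0=y,\,Y_1=y'\mid S)-\pi(y,y')|\le\delta$ for all $y,y'$ and every set $S=\{D(z_1)=d_1,\dots,D(z_s)=d_s\}$ of positive mass.

Part (b) covers adaptive screening, since any sequence of $s$ observed choices defines such a set.

### 4.1 CONSTRUCTION

We borrow two ideas. One is the recovery of individual records from differences of large aggregates, as in the tracker attack of [Denning et al., 1979]. The other is the three-point test of linearity in [Blum et al., 1993].

Color each point $x\in\mathbb F_2^n$ independently with a pair of grades drawn from $\pi$, and fix $\eta\in(0,1)$. There are at most $2^{2s(n+1)}$ affine subspaces of codimension at most $2s$. By Hoeffding's inequality, the frequency of a color $c$ in one of them falls outside $(1\pm\eta)\pi(c)$ with probability at most

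$$2\exp\big(-2\eta^2\pi(c)^2\,2^{n-2s}\big).$$

For large $n$, a union bound gives a coloring in which this happens for no such subspace and no color in the support of $\pi$.

To form $q$, draw $(Y_0,Y_1)$ from $\pi$ and then draw $x$ uniformly from the points of that color. For each $u\in\mathbb F_2^n$, introduce a rival treatment $r_u$ with outcome $Y_{r_u}=u\cdot x$. There are two families of arms.

1. For all $u,v$, and each triple of grades other than $000$, $011$, $101$ and $110$, there is one arm. In it a person takes the first of $r_u,r_v,r_{u+v}$ whose outcome differs from the corresponding entry of the triple.
2. For all $u$ and all $i,d\in\{0,1\}$, there is one arm. In it people with $u\cdot x=i$ take $d$, and the others take $r_u$.

Let $q'$ be any compatible population. Every record in an arm of the first family contradicts that arm's triple. So for each person in $q'$, the map $u\mapsto Y_{r_u}$ is binary and additive, and equals $u\cdot x$ for a unique $x$.

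In an arm of the second family, a person with $u\cdot x=i$ cannot produce the record $(r_u,1-i)$, and so must take $d$. Hence

$$q'(u\cdot x=i,\ Y_d=y)\le q(u\cdot x=i,\ Y_d=y).$$

Both sides sum to 1 over $i$ and $y$, so equality holds throughout. Fourier inversion now shows that $(x,Y_d)$ has the same distribution under $q'$ as under $q$. Under $q$, both $Y_0$ and $Y_1$ are functions of $x$, so they are the same functions under $q'$. This proves (a).

Under $q$, each choice depends on at most two linear forms in $x$. A set $S$ as in (b) is therefore a disjoint union of affine subspaces of codimension at most $2s$. For each color $c$, $q(S\mid c)$ is within a factor $\kappa=(1+\eta)/(1-\eta)$ of $|S|/2^n$. By Bayes' rule, $q(c\mid S)$ is within a factor $\kappa^2$ of $\pi(c)$. Taking $\eta$ small proves (b).

### 4.2 THE LARGEST HIDDEN HARM

We can now say exactly how much harm can be provable without being findable. If $V(q)=0$, then $E[Y_1]\le E[Y_0]$. Writing $H=q(Y_1>Y_0)$, we get

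$$H\le E(Y_1-Y_0)_+\le E(Y_0-Y_1)_+\le(K-1)(1-H),$$

so $H\le1-1/K$.

Conversely, let $\pi$ put mass $(1-\epsilon)/K$ on each pair $(y,y+1)$, and the rest on $(K-1,0)$. At every threshold $t\ge1$ the product has net benefit $\epsilon$. With $\delta<\epsilon/K^2$, it is strictly beneficial at each of these thresholds in every set $S$ of (b). Over all trials with $K$ grades, therefore,

$$\sup\{L(P):F(P)=0\}=1-1/K. \tag{11}$$

For a binary outcome, harm to nearly half the population can be certain while every subgroup benefits. By (10), a trial with no rival products already comes within $1/K$ of this limit.

## 5 APPLICATIONS TO PRODUCT LIABILITY

The PeptAid study has $k=K=2$, so by (9) all of its provable harm is findable. The subgroup is the 31% who would take the product if mailed a sample. With the product, their ulcers amount to 0.14 of the population. The arm without samples shows that at most 0.68 of the population would have ulcers if nobody took it. The decliners of the sample arm already account for 0.67, which leaves at most 0.01 for the subgroup. Withholding PeptAid from this subgroup, instead of giving it to everyone, prevents ulcers in at least 13% of the population. The manufacturer's search was bound to succeed.

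Now suppose that a successor product is tested in a fictitious four-arm study, with the three grades of Section 1. The distribution of records $(d,y)$ is as follows.

| Arm | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|
| 1: product administered | 0 | 0 | 0.40 | 0.35 | 0.25 |
| 2: first advertisement | 0 | 0.35 | 0.40 | 0 | 0.25 |
| 3: second advertisement | 0.25 | 0.35 | 0.40 | 0 | 0 |
| 4: product unavailable | 0.25 | 0.75 | 0 | 0 | 0 |

These data arise from the three kinds of Section 1, in proportions 0.40, 0.35 and 0.25. A subject of arm 1 develops an ulcer and sues.

The defense uses arms 1 and 4 to identify every subgroup effect by subtraction.

| Subgroup | Ulcer rate without product | Ulcer rate with product |
|---|---|---|
| Everyone | 75% | 25% |
| Takers in arm 2 | 62% | 38% |
| Decliners in arm 2 | 100% | 0% |
| Takers in arm 3 | 100% | 0% |
| Decliners in arm 3 | 58% | 42% |

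Nobody is well without the product, so it cannot raise the frequency of discomfort or worse either. Hence $V=0$ in every compatible population. Had the study recorded only whether an ulcer occurred, (9) would give $L=0$, and the plaintiff could prove nothing.

The plaintiff's expert considers the people whose record in arm 3 would be $(0,1)$. Those among them with $Y_1=0$ have mass at most $1-P_1(1,1)-P_1(1,2)-P_3(1,0)$. Those with $Y_1=1$ would show grade 1 in arm 2 whatever they chose, so their mass is at most $P_2(0,1)+P_2(1,1)$. Therefore

$$q(Y_0=1,\,Y_1=2)\ \ge\ P_3(0,1)+P_3(1,0)+P_1(1,1)+P_1(1,2)-P_2(0,1)-P_2(1,1)-1. \tag{12}$$

The right side is 0.25, which is the entire ulcer rate under the product. The probability that the product caused the plaintiff's ulcer is 1. Both sides have reasoned correctly, and no warning based on a single observed choice would lower the ulcer rate.

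The disagreement does not depend on the zeros in the table. Mix in a small share of people with $(Y_0,Y_1)=(2,0)$ and every pattern of choices. The benefit becomes strict at both thresholds in every subgroup, and the right side of (12) stays positive. Both facts survive small perturbations, so $L>0=F$ holds on an open set of populations.

## 6 CONCLUSION

Bounds on counterfactual probabilities can establish harm that no subgroup analysis reveals. All provable harm is findable when treatment and outcome are binary, and at least half is findable with two arms, or with a binary outcome and three treatments. With three arms and a third outcome grade, or five arms and a fourth treatment, there is no guarantee at all. The hidden harm can approach a fraction $1-1/K$ of the population. These conclusions use only randomization and the absence of a direct effect of the arm on the outcome. They assume no independence between response functions.

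We have not determined $\rho$ for a binary outcome with four or more treatments and exactly three or four arms. Our results also concern identification only: the trials of Section 4 have many arms and would need very large samples. Finally, a new measurement from outside the model might still single out the people harmed. What the results show is that a proof of harm does not guarantee that any such measurement exists.
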